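# THE GENERATION COST OF BATCH DIVERSITY UNDER DISTORTION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diverse batch of responses can be selected from a larger pool, but every response in the pool must be generated. Release is known to approach the largest diversity that selection allows under a distortion bound $\rho$, and no rate was known. For bounded features in $\mathbb R^d$ with a lower bound on the mass of balls, we show that the best worst-case loss from $N$ responses has order $N^{-1/2}+N^{-2/d}+\min\{\rho,N^{-1/d}\}$. Release attains this order, and the lower bound covers every sequential rule of mean cost $N$. The bounds match up to constants for $d=3$ and $d\ge5$, up to a logarithm for $d=4$, and in the exponent for $d=2$. For a fixed finite set of features, Release is not optimal. Multilevel Release draws its pool size in advance, meets the distortion bound exactly, and reduces the worst-case loss from order $N^{-1/2}$ to the optimal order $N^{-1}$.

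## 1 INTRODUCTION

Selecting a batch from a pool trades generation cost for diversity. We ask how many responses are needed to come close to the largest diversity that a distortion bound permits.

Anonymous (2027) defines diversity and distortion and proposes two selection methods. Release solves a linear program on a pool of fixed size. Diversity-Adaptive Release (DAR) sets the pool size from a pilot. Theorem 2.5 of that paper shows that the pool optimum converges to the population supremum. The paper lists the absence of finite-sample bounds and the diversity loss of DAR among its limitations.

At zero distortion, Release is a multi-marginal relative of minibatch optimal transport (Fatras et al., 2020). Chizat et al. (2020) bound the error of the empirical quadratic transport cost through the entropy of convex functions. Manole & Niles-Weed (2024) show that the rate $N^{-2/d}$ is minimax up to logarithms for estimating that cost when $d\ge5$. Boïté et al. (2026) obtain a bias of order $N^{-1}$ for a Gaussian source and a finite target. These results concern two exact marginals. A lower bound for estimating the cost also does not constrain a rule that only has to return one batch.

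Other work studies exact sampling from unknown distributions. Nacu & Peres (2005) build Bernoulli factories from nested envelopes, and Huber (2016) finds the optimal order of cost for linear factories. Paes Leme & Niazadeh (2026) round an unknown point of a polytope to a vertex with the exact mean. Closest to Section 3, Lee (2027) couples two unknown discrete distributions so that their labels agree. For equal distributions with light tails, the excess mismatch has order $N^{-1/2}$ under a hard cap and $N^{-1}$ under a mean budget, and a sequential search attains the faster rate.

We prove three results. (i) We give a finite-sample form of the convergence theorem of Anonymous (2027), uniformly over all distortion bounds. (ii) We prove a matching lower bound for all sequential rules. (iii) For finitely many feature values, we construct a rule with the optimal loss $O(1/N)$ at every batch size and distortion bound, using one round of generation. For class features at zero distortion, adding a pilot makes the bound independent of the number of classes.

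## 2 A THEORY OF GENERATION COST

We define the cost and the loss of a selection rule and then determine the best tradeoff between them. The proof of Theorem 2.2 is in Appendix A.

**Setting.** The measures below are those of Anonymous (2027). Fix a batch size $B\ge2$. A response $Y$ has feature $\phi(Y)\in\mathbb R^d$, whose distribution $P_0$ has support $E$ and total variance $s_0^2\in(0,\infty)$. For $z\in(\mathbb R^d)^B$, put

$$h(z)=\frac{\sum_{i<j}\|z_i-z_j\|^2}{B(B-1)},\qquad \|z\|_B^2=\frac1B\sum_j\|z_j\|^2 .$$

A batch distribution $\Pi$ with average marginal $\bar\Pi$ has distortion $D(\Pi)=W_2(\bar\Pi,P_0)/s_0$ and diversity $\mathrm{Div}(\Pi)=\mathbb E_\Pi h/s_0^2$. The benchmark is

$$\mathrm{Div}^\star_E(\rho)=\sup\{\mathrm{Div}(\Pi):D(\Pi)\le\rho,\ \Pi(E^B)=1\}.$$

**Release.** A pool $x$ has empirical distribution $P_x$ with total variance $s_x^2$. A distribution $q$ on $B$-subsets of its indices, followed by uniform ordering, gives a batch distribution $\Pi_{x,q}$. Set

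$$\mathrm{Div}^\star_x(\eta)=\max\{\mathbb E_{\Pi_{x,q}}h/s_x^2:\ W_2(\bar\Pi_{x,q},P_x)\le\eta s_x\},\tag{1}$$

with value zero if $s_x=0$. Release generates a pool $x_N$ of $N$ independent features and takes $\eta_N(\rho)=\rho/\sqrt{1-1/N}$. It samples from a feasible $q$ whose value is within $\varepsilon_N$ of (1). Theorem 2.5 of Anonymous (2027) states that the output has distortion at most $\rho$ and that $\mathrm{Div}^\star_{x_N}(\eta_N(\rho))\to\mathrm{Div}^\star_E(\rho)$ almost surely.

**Definition 2.1.** A *rule* observes independent features from $P_0$, may use independent randomness, stops at a stopping time $\tau$, and returns the responses at $B$ distinct observed indices. Let $\Pi$ be the distribution of the returned features. The rule is *$(\rho,N)$-admissible* on a class if $D(\Pi)\le\rho$ and $\mathbb E\tau\le N$ for every $P_0$ in the class. Its *gap* is $\mathrm{Gap}=\mathrm{Div}^\star_E(\rho)-\mathrm{Div}(\Pi)$.

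**Rates.** Let $\mathcal P$ be the class of distributions on the closed unit ball with $s_0\ge\sigma$ and

$$P_0\{y:\|y-z\|\le r\}\ge ar^d\qquad(z\in E,\ 0<r\le1).\tag{2}$$

Put $\ell_N=\log(2N)$ if $d\in\{2,4\}$ and $\ell_N=1$ otherwise, and set

$$r_N(\rho)=N^{-1/2}+N^{-2/d}+\min\{\rho,N^{-1/d}\}.$$

**Theorem 2.2.** *Let $d\ge2$ and $0<a,\sigma\le1/(2B)$. There are constants $c,C>0$, depending only on $(d,B,a,\sigma)$, such that the following hold for all $N\ge B$ and $\rho\ge0$.*

*(a) For every $P_0\in\mathcal P$,*

$$\mathbb E\left|\mathrm{Div}^\star_{x_N}(\eta_N(\rho))-\mathrm{Div}^\star_E(\rho)\right|\le C\ell_N\,r_N(\rho),$$

*and Release has $\mathrm{Gap}\le C\ell_N\,r_N(\rho)+\varepsilon_N$.*

*(b) If $d\ge3$, every rule that is $(\rho,N)$-admissible on $\mathcal P$ has*

$$\sup_{P_0\in\mathcal P}\mathrm{Gap}\ge c\,r_N(\rho).$$

*If $d=2$, the supremum is at least $c_pN^{-p}$ for every $p\in(1/2,1)$, where $c_p>0$ also depends on $p$.*

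*(c) If (2) is removed from the definition of $\mathcal P$, then (a) still holds at $\rho=0$, while every admissible rule has worst-case gap at least $c\min\{\rho,1\}$.*

For $d\ge5$, the number of responses needed to guarantee a small gap $\epsilon$ therefore has order $\epsilon^{-d/2}$ at zero distortion and $\epsilon^{-d}$ at any fixed positive distortion. Adaptive stopping cannot improve either order. Part (c) shows that a rate at positive distortion requires a condition such as (2).

## 3 METHOD

The hard distributions in Theorem 2.2 have supports that change with $N$. Final answers and semantic classes have a fixed discrete geometry, and for such features a random pool size gives a quadratic saving. Appendix B contains the proofs for this section.

### 3.1 MULTILEVEL RELEASE

A *move* is a pair $(y,z)$ of $B$-tuples of features. The tuple $z$ is the returned batch, and $y$ records the model mass transported to it. A *plan* is a finitely supported nonnegative measure $M$ on moves. Put

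$$\mu_M=\sum_{y,z}M(y,z)\,\frac1B\sum_j\delta_{y_j},\qquad \mathrm{cost}(M)=\sum_{y,z}M(y,z)\,\|y-z\|_B^2 .$$

For a pool $x$ of even size $m$, let $v_x=m^{-1}\sum_{i\le m/2}\|x_{2i-1}-x_{2i}\|^2$, so that $\mathbb Ev_x=s_0^2$. A plan *fits* $x$ if $\mu_M\le P_x$ and $\mathrm{cost}(M)\le\rho^2v_x$. A move is *available* if $z=(x_{i_1},\dots,x_{i_B})$ for distinct indices.

Consider the plans of mass one that fit $x$ and use only feature values in $x$. Let $\pi(x)$ maximize $\sum M(y,z)h(z)$ among them. Ties go to the lexicographically smallest plan, with moves listed in their lexicographic order as vectors.

For $N\ge64B^2$, let $n=2^L$ be the largest power of two not exceeding $N/8$. Level $k\in\{0,\dots,L\}$ has pool size $n_k=2^kn$ and probability

$$\alpha_k=\frac{2^{3(L-k)/4}}{n}\quad(1\le k\le L),\qquad \alpha_0=1-\sum_{k\ge1}\alpha_k .$$

Write $m_k=\alpha_0+\dots+\alpha_k$. For a pool $x$ of size $n_k$ with halves $x',x''$, define three plans recursively.

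- The *target* is $T_k(x)=(\pi(x)-t)_+$, taken coordinatewise, where $t\ge0$ makes the total mass $m_k$.
- The *inherited plan* is $\bar M_k(x)=\frac12\big(M_{k-1}(x')+M_{k-1}(x'')\big)$, with $\bar M_0=0$.
- The *committed plan* $M_k(x)$ is the Euclidean projection of $T_k(x)$ onto

$$\mathcal F_k(x)=\{M\ge\bar M_k(x):\ M\text{ has mass }m_k,\text{ fits }x,\text{ and uses only available moves}\}.$$

**Algorithm 1** Multilevel Release: parameters $\rho,N$

1. Draw a level $k$ with probability $\alpha_k$.
2. Generate $n_k$ independent responses with features $x$.
3. Draw a move $(y,z)$ from $\big(M_k(x)-\bar M_k(x)\big)/\alpha_k$.
4. Choose distinct indices with features $z$ uniformly, and return their responses in uniform order.

Intuitively, a small pool commits only to the part of its optimal plan that sampling error is unlikely to remove. Rare large pools supply the remainder and account exactly for what the small pools have used.

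**Theorem 3.1.** *Let $N\ge64B^2$ and $\rho\ge0$.*

*(a) For every $P_0$, Algorithm 1 is well defined and satisfies $D(\Pi)\le\rho$, $\mathbb E\tau\le N$, and $\tau\le N^2/64$. At $\rho=0$, each returned response is distributed as $Y$.*

*(b) Suppose $E$ is finite and every point of $E$ has mass at least $a>0$. Then $\Pi$ is within total variation distance $C/N$ of a maximizer for $\mathrm{Div}^\star_E(\rho)$, and $\mathrm{Gap}\le C/N$. The constant $C$ depends only on $(E,B,a)$.*

**Relation to exact simulation.** The increasing plans play the role of the lower envelopes of Nacu & Peres (2005). Drawing one level in advance follows Rhee & Glynn (2015), and Koskela et al. (2025) use a sample size drawn in advance for scalar Bernoulli factories. Here the projection makes every increment a distribution on available batches and keeps the accumulated plan within the transport budget.

### 3.2 CLASS FEATURES

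Suppose the features are one-hot, class $j$ has probability $p_j$, and the batch contains $K_j$ responses of class $j$. Call a batch *balanced* if $K_j\in\{\lfloor Bp_j\rfloor,\lceil Bp_j\rceil\}$ for all $j$. Merging rare classes removes the dependence on $E$ and $a$.

**Corollary 3.2.** *For one-hot features and $N\ge128B^2$, there is a rule with $\mathbb E\tau\le N$ whose returned responses are each distributed as $Y$ and whose batch is balanced with probability at least $1-C_B/N$. Moreover,*

$$\mathrm{Gap}\le\frac{C_B}{s_0^2N}\ \text{ at }\rho=0,\qquad \Pr(K_j\ge1)\ge\min\{1,Bp_j\}-\frac{C_B}N\ \text{ for every }j .$$

*The constant $C_B$ depends only on $B$.*

When one class is the correct answer, pass@$B$ is thus within $C_B/N$ of its maximum at zero distortion.

### 3.3 OPTIMALITY

**Proposition 3.3.** *For every $B\ge2$ and $\rho\ge0$, there are $p_0\in(0,1/2]$ and $c>0$ with the following property. On the class of Bernoulli$(p)$ features with $p_0/2\le p\le p_0$, every $(\rho,N)$-admissible rule has worst-case gap at least $c/N$. The worst-case gap is at least $c/\sqrt N$ if $\tau\le N$ always, or if $\rho=0$ and the rule is DAR.*

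For a gap $\epsilon$ on this class, Release needs a pool of order at least $\epsilon^{-2}$, and DAR needs a response limit of that order. Multilevel Release has mean cost $O(\epsilon^{-1})$ and maximum cost $O(\epsilon^{-2})$, and both orders are optimal.

## 4 CONCLUSION

We determine how fast selection can approach the maximum diversity under a distortion bound. For Euclidean features, Release has the optimal worst-case exponent among all sequential rules in every dimension $d\ge2$. For a fixed finite set of features, Multilevel Release reaches a given worst-case gap at the square root of the cost of Release.

## 5 LIMITATIONS AND FUTURE WORK

Our bounds differ by a logarithm at $d=4$ and by a subpolynomial factor at $d=2$. We do not determine the sequential rate at $d=1$. Theorem 2.2 assumes bounded features, whereas the qualitative theorem of Anonymous (2027) needs only a second moment. The lower bounds do not cover methods that read token probabilities or change decoding.

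The constants in Theorem 3.1 and Corollary 3.2 are not explicit and may be large. The programs in Algorithm 1 have up to $|E|^{2B}$ variables. We count generated responses rather than computation and report no experiments.

## A PROOFS FOR SECTION 2

The constants $c,C$ may change from line to line. With $c_B=B/(B-1)$ and $\bar z=B^{-1}\sum_jz_j$, expansion gives

$$h(z)=c_B\Big(\frac1B\sum_j\|z_j-b\|^2-\|\bar z-b\|^2\Big)\qquad(b\in\mathbb R^d).\tag{3}$$

In particular, $\sqrt{h(z)/c_B}$ is the $\|\cdot\|_B$-norm of an orthogonal projection of $z$. For tuples in the unit ball, $h$ is therefore convex, $0\le h\le2$, and $|h(z)-h(z')|\le4\|z-z'\|_B$. Also $s_0\le1$.

### A.1 UPPER BOUNDS

For distributions $\boldsymbol\mu=(\mu_1,\dots,\mu_B)$ on the unit ball, define

$$V(\boldsymbol\mu,\beta)=\sup\{\mathbb Eh(Z):\ X_j\sim\mu_j,\ Z_j\in\operatorname{supp}\mu_j,\ \mathbb E\|X-Z\|_B^2\le\beta\}.$$

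Write $V(P,\beta)$ when every $\mu_j=P$. Then

$$V(P,\beta)=\sup\{\mathbb E_\Pi h:\ \Pi((\operatorname{supp}P)^B)=1,\ W_2(\bar\Pi,P)^2\le\beta\}.\tag{4}$$

Indeed, a uniformly chosen coordinate of a feasible pair $(X,Z)$ couples $P$ and $\bar\Pi$. Conversely, order $Z\sim\Pi$ uniformly and obtain each $X_j$ from $Z_j$ through an optimal coupling of $\bar\Pi$ and $P$.

Let $\kappa(\mu,\nu)$ be the supremum of $|\int f\,d(\mu-\nu)|$ over convex 1-Lipschitz functions on the unit ball.

**Lemma A.1.** *The function $V$ has the following properties.*

*(i) $0\le V(\boldsymbol\mu,\beta)-V(\boldsymbol\mu,0)\le4\sqrt\beta$, and $|V(\boldsymbol\mu,t\beta)-V(\boldsymbol\mu,\beta)|\le2|t-1|$ for $t\ge0$.*

*(ii) $|V(\boldsymbol\mu,0)-V(\boldsymbol\nu,0)|\le4\sum_j\kappa(\mu_j,\nu_j)$.*

*(iii) If $(X,Z)$ is feasible for $V(\boldsymbol\mu,\beta)$, then*

$$V(\boldsymbol\nu,\beta)\ge\mathbb Eh(Z)-12\sum_j\big[W_1(\mu_j,\nu_j)+\mathbb E\operatorname{dist}(Z_j,\operatorname{supp}\nu_j)\big].$$

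*Proof.* (i) The first claim follows from the Lipschitz bound on $h$. For $t\le1$, replacing $Z$ by $X$ with probability $1-t$ multiplies the cost by $t$ and loses at most $2(1-t)$. For $t>1$, apply this argument to $t\beta$ and $1/t$.

(ii) We follow the two-marginal argument of Chizat et al. (2020). By duality (Kellerer, 1984), $V(\boldsymbol\mu,0)$ is the infimum of $\sum_j\int f_j\,d\mu_j$ over continuous functions on the ball with $\sum_jf_j(z_j)\ge h(z)$. For $j=1,\dots,B$ in turn, replace $f_j(z_j)$ by the supremum of $h(z)-\sum_{i\ne j}f_i(z_i)$ over the other coordinates. The replacement preserves the constraint, does not increase $f_j$, and makes $f_j$ convex and 4-Lipschitz. Both values are thus infima over the same family of convex 4-Lipschitz functions.

(iii) Couple each $X_j$ with $X_j'\sim\nu_j$ optimally for $W_1$, and let $Z_j'$ be a nearest point to $Z_j$ in $\operatorname{supp}\nu_j$. Put

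$$e=\|X-X'\|_B+\|Z-Z'\|_B,\qquad r=\|X-Z\|_B,\qquad r'=\|X'-Z'\|_B\le r+e .$$

Let $\theta=1$ if $r'\le r$ and $\theta=(r/r')^2$ otherwise. Conditionally on these variables, set $Z''=Z'$ with probability $\theta$ and $Z''=X'$ otherwise. The pair $(X',Z'')$ is feasible because $\theta r'^2\le r^2$. Also $(1-\theta)r'\le2(r'-r)_+\le2e$, so $\mathbb E\|Z''-Z\|_B\le3\mathbb Ee$. The Lipschitz bound on $h$ completes the proof. □

The constant in (iii) does not depend on $\beta$, which makes the rate uniform in $\rho$.

We use two known bounds for the empirical distribution $\hat P_n$ of $n$ independent draws from any $P$ on the unit ball, with $d\ge2$:

$$\mathbb E\kappa(\hat P_n,P)\le C\ell_n(n^{-1/2}+n^{-2/d}),\qquad \mathbb EW_1(\hat P_n,P)\le C\ell_nn^{-1/d}.\tag{5}$$

They follow by chaining from the sup-norm metric entropies $O(\epsilon^{-d/2})$ and $O(\epsilon^{-d})$ of bounded convex Lipschitz functions and bounded Lipschitz functions (Bronshtein, 1976; Dudley, 1969; Chizat et al., 2020).

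*Proof of Theorem 2.2(a).* Write $x=x_N$ and

$$U_N=s_x^2\,\mathrm{Div}^\star_x(\eta_N(\rho)),\qquad \Phi=s_0^2\,\mathrm{Div}^\star_E(\rho),\qquad \hat s^2=\frac{\sum_{i<j}\|x_i-x_j\|^2}{N(N-1)}\le2 .$$

By (4), $\Phi=V(P_0,\rho^2s_0^2)$. The constraint in (1) reads $W_2^2\le\rho^2\hat s^2$. The bounded differences inequality gives

$$\mathbb E|\hat s^2-s_0^2|+\mathbb E|s_x^2-s_0^2|\le CN^{-1/2},\qquad\Pr(s_x^2<s_0^2/2)\le Ce^{-cN}.\tag{6}$$

Put

$$b_N=\ell_N\min\{\rho+N^{-1/2}+N^{-2/d},\ N^{-1/d}\}\le\ell_Nr_N(\rho).$$

By (4), $U_N\le V(P_x,\rho^2\hat s^2)$. Parts (i) and (ii) of Lemma A.1 give $U_N-\Phi\le6\rho+4B\kappa(P_x,P_0)$. Since $\operatorname{supp}P_x\subseteq E$, parts (i) and (iii) give

$$U_N-\Phi\le12B\,W_1(P_x,P_0)+2|\hat s^2/s_0^2-1|.$$

Hence $\mathbb E(U_N-\Phi)_+\le Cb_N$.

For the other direction, let $n=\lfloor N/B\rfloor$. Choose a uniform subpool of size $Bn$ and apply its optimal selection. The empirical distribution and the statistic $\hat s^2$ of the subpool average to those of $x$. Joint convexity of $W_2^2$ makes the mixture feasible for $x$, so $\mathbb EU_N\ge\mathbb EU_{Bn}$.

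As in Anonymous (2027), split a pool of size $Bn$ into $B$ equal groups, with empirical distributions $\hat{\boldsymbol\mu}$. A pair feasible for $V(\hat{\boldsymbol\mu},\rho^2\hat s^2)$ selects one index from each group and satisfies the constraint in (1). Thus $U_{Bn}\ge V(\hat{\boldsymbol\mu},\rho^2\hat s^2)$. Parts (i) and (ii) and (5) give

$$\Phi-\mathbb EU_{Bn}\le C\rho+C\ell_n(n^{-1/2}+n^{-2/d}).$$

For every $z\in E$, condition (2) gives

$$\mathbb E\operatorname{dist}(z,\operatorname{supp}\hat\mu_j)\le\int_0^1e^{-anr^d}dr+e^{-an}\le Cn^{-1/d}.$$

Apply (iii) to an arbitrary feasible pair for $\Phi$, fixed independently of the pool. Together with (i), (5), and (6), this gives $\Phi-\mathbb EU_{Bn}\le C\ell_nn^{-1/d}$. Therefore $\Phi-\mathbb EU_N\le Cb_N$, and

$$\mathbb E|U_N-\Phi|=\Phi-\mathbb EU_N+2\mathbb E(U_N-\Phi)_+\le Cb_N .$$

Release satisfies $s_0^2\mathrm{Div}(\Pi)\ge\mathbb EU_N-\varepsilon_Ns_0^2$, which proves the gap bound.

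On $\{s_x^2\ge s_0^2/2\}$, we have $|U_N/s_x^2-\Phi/s_0^2|\le C(|U_N-\Phi|+|s_x^2-s_0^2|)$. Taking $b$ to be the pool mean in (3) shows that $\mathrm{Div}^\star_x\le N$ always. By (6), the complementary event contributes at most $CNe^{-cN}$. This proves (a). □

At $\rho=0$, only the estimates based on (i) and (ii) are needed, and they do not use (2). This proves the first claim of Theorem 2.2(c).

### A.2 LOWER BOUNDS

Fix an admissible rule and let $\Gamma$ be its worst-case gap on $\mathcal P$. Put $v=e_1/2$, $w=e_2/2$, and $r_0=1/(8B)$. For the output distributions under $P$ and $Q$ in the class, Wald's identity and data processing give

$$\mathrm{KL}(\Pi_P,\Pi_Q)\le N\,\mathrm{KL}(P,Q).\tag{7}$$

**Lemma A.2.** $\Gamma\ge c\min\{\rho,N^{-1/d}\}$.

*Proof.* Assume $\rho>0$, and put $k=\lfloor B/2\rfloor$ and $t=\frac14\min\{\rho,N^{-1/d}\}$. Draw $v$ with probability $k/B$ and $-v$ otherwise. Independently, with probability $t^d$, multiply the draw by $1+t$. Let $P_0$ be the resulting distribution.

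The atoms $\pm v$ have mass at least $1/4$. Each outer atom has mass at least $t^d/3$ and lies at distance $t/2$ from an inner atom. Also $s_0^2\ge2/9$. Hence $P_0\in\mathcal P$.

The maximum of $h$ on $\{\pm v\}^B$ is $h_0=k(B-k)/(B(B-1))\ge1/4$. By convexity, its maximum on $E^B$ is $(1+t)^2h_0$. The batch with $k$ copies of $(1+t)v$ and $B-k$ copies of $-(1+t)v$ attains this value and has $W_2(\bar\Pi,P_0)\le t/2\le\rho s_0$. By Wald's identity, the rule sees an outer atom with probability at most $Nt^d\le1/4$. Its gap is therefore at least $\frac34\cdot2th_0\ge3t/8$. □

Without (2), take $t=\frac14\min\{\rho,1\}$ and use the probability $1/(4N)$ in place of $t^d$. The same argument proves the second claim of Theorem 2.2(c).

The remaining constructions embed a transport problem in the batch. Let $\mu,\nu$ have a common finite support $G$ in the ball of radius $r_0$ about the origin. Suppose that, for every $r\le1$, both give mass at least $r^d$ to each closed ball of radius $r$ centered in $G$. Define

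$$P_{\mu,\nu}=\frac1B\sum_{g\in G}\big(\mu(g)\,\delta_{v+g}+\nu(g)\,\delta_{-v-g}\big)+\frac{B-2}B\,\delta_w .$$

Then (2) holds with $a=1/B$ and $s_0\ge1/(2B)$, so $P_{\mu,\nu}\in\mathcal P$.

For a batch $X$, put $S=\sum_jX_j-(B-2)w$. Call $X$ *regular* if it consists of one point $v+g$, one point $-v-g'$, and $B-2$ copies of $w$. In that case $S=g-g'$. Otherwise $S$ is within $Br_0=1/8$ of a nonzero integer combination of $v$ and $w$, so $\|S\|\ge1/4$.

**Lemma A.3.** *Under $P_0=P_{\mu,\nu}$, the rule satisfies*

$$\mathbb E\|S\|^2\le W_2(\mu,\nu)^2+B^2(\Gamma+3\rho).$$

*Proof.* Taking $b=(B-2)w/B$ in (3) gives

$$\frac{s_0^2}{c_B}\mathrm{Div}(\Pi)=\int\|y-b\|^2\,d\bar\Pi(y)-\frac{\mathbb E\|S\|^2}{B^2}.$$

The integrand is 3-Lipschitz on the unit ball, so the integral is within $3\rho$ of its value at $P_0$. A regular batch with $(g,g')$ optimally coupled has zero distortion and $\mathbb E\|S\|^2=W_2(\mu,\nu)^2$. Its diversity exceeds that of the rule by at most $\Gamma$. The claim follows from $s_0^2/c_B\le1$. □

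The next lemma compares two scalings. The chance of observing both points of a rare pair is quadratic in their mass, while the distortion bound requires selection probabilities that are nearly linear in their mass.

**Lemma A.4.** $\Gamma+\rho\ge cN^{-2/d}$.

*Proof.* Assume $\rho\le1$. Put $\tau_0=64BN$, $n=\lceil(14\tau_0)^{1/d}\rceil$, and $\delta=r_0/(n\sqrt d)$. Let $G=\{0,\delta,\dots,(n-1)\delta\}^d$. For $\theta\in\{1,8\}^G$, set $\mu_\theta(g)=\theta_g/W$ with $W=\sum_g\theta_g$.

A ball of radius $r\le r_0$ centered in $G$ contains at least $(nr/r_0)^d$ grid points, so its mass is at least $(r/r_0)^d/8\ge r^d$. A ball of radius $r_0$ contains all of $G$. Hence $P_\theta=P_{\mu_\theta,\mu_\theta}\in\mathcal P$.

Let $A_g$ be the event that $\tau\le\tau_0$ and the batch is regular with the points $\pm(v+g)$. These events are disjoint. Change $\theta_g$ from 1 to 8. The probability of each atom is multiplied by at least $W/(W+7)\ge e^{-7/n^d}$, and the atoms $\pm(v+g)$ gain a further factor of 8. Every stopped sequence in $A_g$ contains both atoms and has length at most $\tau_0$. Thus the probability of $A_g$ is multiplied by at least $64e^{-1/2}\ge32$. For uniformly random $\theta$,

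$$\mathbb E\sum_{g:\theta_g=1}\Pr\nolimits_\theta(A_g)\le\frac1{32}\,\mathbb E\sum_{g:\theta_g=8}\Pr\nolimits_\theta(A_g)\le\frac1{32}.\tag{8}$$

Let $F$ count the batch entries $\pm(v+g)$ with $\theta_g=1$. Distinct atoms are at least $\delta$ apart, so $\mathrm{TV}(\bar\Pi,P_\theta)\le\rho^2/\delta^2$. Since $W\le8n^d$, averaging over $\theta$ gives

$$\mathbb EF\ge\frac{2\,\mathbb E|\{g:\theta_g=1\}|}{8n^d}-\frac{B\rho^2}{\delta^2}=\frac18-\frac{B\rho^2}{\delta^2}.$$

Unless the batch is regular with $g=g'$, we have $\|S\|\ge\delta$. Therefore

$$F\le2\sum_{g:\theta_g=1}\mathbf 1_{A_g}+B\,\mathbf 1_{\{\tau>\tau_0\}}+B\|S\|^2/\delta^2 .$$

By (8) and Markov's inequality, the first two terms have total mean at most $1/16+1/64$. Hence $\mathbb E\|S\|^2+\rho^2\ge3\delta^2/(64B)$. Lemma A.3 with $\mu=\nu$ gives $\Gamma+\rho\ge c\delta^2\ge cN^{-2/d}$. □

The term $N^{-1/2}$ needs a long chain in which long jumps are expensive. We use the generalized Koch curves of Assouad (1983, Section 4). For $1/d<p<1$, there are $\Lambda\ge1$ and $\gamma:[0,1]\to\mathbb R^d$ with

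$$|s-t|^p\le\|\gamma(s)-\gamma(t)\|\le\Lambda|s-t|^p\qquad(s,t\in[0,1]).$$

**Lemma A.5.** *Let $1/2\le p<1$ and $p>1/d$. There are an integer $q$ and $c>0$ such that, for every positive multiple $m$ of $q$, there are $\delta\ge cm^{-p}$ and points $g_0=0,g_1,\dots,g_m$ satisfying*

*(i) $\|g_{i+1}-g_i\|\le\delta$ for all $i<m$;*

*(ii) $\delta/(3q^2)\le\|g_i-g_j\|\le r_0(|i-j|/m)^p$ for $i\ne j$;*

*(iii) $\|g_i-g_j\|^2\ge2\delta^2|i-j|$ for $|i-j|\ge q^2$.*

*Proof.* Put $q=\lceil72\Lambda^2\rceil$, $n=m/q$, and $\epsilon=\Lambda n^{-p}/q$. Let $\gamma_n$ interpolate $\gamma$ linearly between multiples of $1/n$. Obtain $g_i$ by moving $\gamma_n(i/m)$ less than $\epsilon$ along the first axis, so that its first coordinate is congruent to $i\epsilon/q^2$ modulo $\epsilon$.

Consecutive points are at most $\delta=3\epsilon$ apart. Points with $0<|i-j|<q^2$ are at least $\epsilon/q^2$ apart. Each $g_i$ is within $2\Lambda n^{-p}$ of $\gamma(i/m)$.

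If $|i-j|\ge q^2$, then $u=|i-j|/q$ satisfies $u^p\ge\sqrt u\ge8\Lambda$. Hence

$$\|g_i-g_j\|^2\ge n^{-2p}(u^p-4\Lambda)^2\ge\frac{n^{-2p}|i-j|}{4q}\ge2\delta^2|i-j| .$$

For all $i\ne j$, we also have

$$\|g_i-g_j\|\le\Lambda(|i-j|/m)^p+4\Lambda n^{-p}\le5q\Lambda(|i-j|/m)^p.$$

Translate $g_0$ to the origin, and scale the points and $\delta$ by $r_0/(5q\Lambda)$. □

**Lemma A.6.** *For $p$ as in Lemma A.5, $\Gamma+\rho\ge c_pN^{-p}$.*

*Proof.* Assume $\rho\le1$, and allow constants to depend on $p$. Apply Lemma A.5 with $m=32q^2\lceil\sqrt N\rceil$. Let $\mu$ put mass $1/(2(m+1))$ on each $g_i$ and an additional $1/4$ on each of $g_0$ and $g_m$. Obtain $\nu_+$ by moving mass $1/(8m)$ from $g_0$ to $g_m$, and obtain $\nu_-$ by moving the same mass from $g_m$ to $g_0$.

Under all three measures, each atom has mass at least $1/(4m)$. By (ii), a ball of radius $r\le r_0$ about an atom has mass at least $(r/r_0)^{1/p}/4\ge r^d$, and a ball of radius $r_0$ has mass one. Hence $P_\pm=P_{\mu,\nu_\pm}\in\mathcal P$. Sending mass $1/(8m)$ along each link of the chain shows that $W_2(\mu,\nu_\pm)^2\le\delta^2/8$.

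Define $f(v+g_i)=-i$, $f(-v-g_i)=i$, and $f(w)=0$, and put $J=\sum_jf(X_j)$. Parts (ii) and (iii) give $2m\delta^2\le r_0^2$. They also give $\delta^2|f(y)-f(y')|\le C\|y-y'\|^2$ within each cluster. The same inequality holds across clusters, which are at least $1/2$ apart. Since $B\int f\,dP_\pm=\pm1/8$, the distortion bound yields

$$\pm\mathbb E_\pm J\ge\tfrac18-C\rho^2/\delta^2 .$$

Whenever $|J|\ge q^2$, we have $\|S\|^2\ge2\delta^2|J|$. For regular batches this is (iii). For other batches, $2\delta^2|J|\le Br_0^2\le1/16\le\|S\|^2$. Lemma A.3 now gives

$$\mathbb E_\pm\big[|J|\mathbf 1_{\{|J|\ge q^2\}}\big]\le\tfrac1{16}+C(\Gamma+\rho)/\delta^2 .$$

The bounded statistic $J_0=J\mathbf 1_{\{|J|<q^2\}}$ therefore satisfies

$$\mathbb E_+J_0-\mathbb E_-J_0\ge\tfrac18-C(\Gamma+\rho)/\delta^2 .$$

The measures $\nu_\pm$ differ by $1/(4m)$ at two atoms of mass at least $1/4$, so $\mathrm{KL}(P_+,P_-)\le m^{-2}$. By (7) and Pinsker's inequality, $\mathbb E_+J_0-\mathbb E_-J_0\le2q^2\sqrt N/m\le1/16$. Hence $\Gamma+\rho\ge c\delta^2\ge cN^{-p}$. □

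*Proof of Theorem 2.2(b).* Take $p=1/2$ if $d\ge3$, and any $p\in(1/2,1)$ if $d=2$. For $t\in\{N^{-2/d},N^{-p}\}$, Lemmas A.4 and A.6 give $\Gamma\ge ct$ or $\rho\ge ct$. In the second case, $t\le N^{-1/d}$ and Lemma A.2 give $\Gamma\ge c't$. Adding these two bounds to Lemma A.2 proves the claim. □

## B PROOFS FOR SECTION 3

We use systematic sampling (Madow, 1949). Given numbers in $[0,1]$ with integer sum $K$, lay out consecutive half-open intervals of those lengths. Select the intervals that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. This selects $K$ indices with the given inclusion probabilities. A consecutive run of total length at most one contributes at most one index.

### B.1 PROOF OF THEOREM 3.1(a)

**Cost.** We have $n>N/16\ge4B^2\ge16$. Thus $\sum_{k\ge1}\alpha_k\le n^{-1/4}/(2^{3/4}-1)<3/4$, and $\alpha_0>1/4$. For $k\ge1$, $\alpha_kn_k=n2^{-(L-k)/4}\ge n^{3/4}$. It follows that $\alpha_kn_k\ge B$ for every $k\ge0$ and

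$$\mathbb E\tau\le n+\frac n{1-2^{-1/4}}\le8n\le N,\qquad\tau\le n^2\le N^2/64 .$$

**Feasibility.** We show by induction that $\mathcal F_k(x)$ is nonempty. Both $P_x$ and $v_x$ are the averages of their values on the two halves. Hence $\bar M=\bar M_k(x)$ fits $x$ and uses only available moves. The measure $\nu=P_x-\mu_{\bar M}$ is nonnegative and has mass $u=1-m_{k-1}\ge\alpha_k$, where $m_{-1}=0$. Give index $i$ the inclusion probability

$$\frac{B\,\nu(\{x_i\})}{u\,n_k\,P_x(\{x_i\})}\le\frac B{\alpha_kn_k}\le1 .$$

These probabilities sum to $B$. Systematic sampling gives a random batch $z$ on distinct indices with average marginal $\nu/u$. The move $(z,z)$ is available and has zero cost. Adding $\alpha_k$ times its distribution to $\bar M$ gives an element of $\mathcal F_k(x)$. The plans in the algorithm are semialgebraic in $x$ and hence measurable.

**Distortion.** Write $\mathbb EM_k$ for the mean committed plan of an independent pool of size $n_k$. Then $\mathbb E\bar M_k=\mathbb EM_{k-1}$ for $k\ge1$, so the move drawn by the algorithm has distribution

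$$\sum_{k=0}^L\big(\mathbb EM_k-\mathbb E\bar M_k\big)=\mathbb EM_L .\tag{9}$$

The plan $M_L(x)$ has mass one and fits $x$, so $\mu_{M_L(x)}=P_x$. A uniformly chosen coordinate of the drawn move therefore couples $P_0$ and $\bar\Pi$ at cost at most $\rho^2\mathbb Ev_x=\rho^2s_0^2$. Hence $D(\Pi)\le\rho$.

At $\rho=0$, uniform ordering gives each returned feature the distribution $P_0$. The selected indices depend on the responses only through their features. Given its feature, a returned response therefore has the conditional distribution of $Y$, so it is distributed as $Y$. □

### B.2 PROOF OF THEOREM 3.1(b)

Regard plans as vectors indexed by the $R=|E|^{2B}$ moves with entries in $E$. We use the error bound of Hoffman (1952). For every matrix $A$ there is $H$ such that, whenever $\{u:Au\le b\}$ is nonempty, its Euclidean distance from any $u_0$ is at most $H\|(Au_0-b)_+\|_\infty$. The constant does not depend on $b$.

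**Stability of optimal plans.** For a distribution $\mu$ on $E$ and $\beta\ge0$, let $\pi_E(\mu,\beta)$ be the lexicographically smallest optimal plan with $\mu_M=\mu$ and $\mathrm{cost}(M)\le\beta$.

This map is Lipschitz. By Hoffman's bound, the feasible polytope is Lipschitz in $(\mu,\beta)$ for the Hausdorff distance, and hence so is the optimal value. The optimal face is then a polytope with a fixed matrix and a Lipschitz right side. Repeating the argument for each coordinate in order proves the claim.

Put $\pi^\star=\pi_E(P_0,\rho^2s_0^2)$. By the argument for (4), its $z$-marginal attains $\mathrm{Div}^\star_E(\rho)$.

Call $x$ *good* if $\pi(x)=\pi_E(P_x,\rho^2v_x)$ and $\pi(x)$ uses only available moves. A pool containing each point of $E$ at least $B$ times is good. Put $\epsilon(x)=\|\pi(x)-\pi^\star\|_\infty$ for good pools and $\epsilon(x)=1$ otherwise. Then $\|\pi(x)-\pi^\star\|_\infty\le\epsilon(x)$ for every pool.

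Let $\Delta$ be the diameter of $E$. The plan $\pi_E(\mu,\beta)$ depends on $\beta$ only through $\min\{\beta,\Delta^2\}$, and

$$\big|\min\{\rho^2v_x,\Delta^2\}-\min\{\rho^2s_0^2,\Delta^2\}\big|\le\Delta^2\,|v_x/s_0^2-1| .$$

The variance $s_0^2$ is bounded below in terms of $(E,a)$. Hoeffding's inequality for the frequencies and for $v_x$ therefore gives, for a pool of size $n_k$ and uniformly in $\rho$,

$$\Pr(\epsilon(x)\ge t)\le Ce^{-cn_kt^2}\qquad(t>0).\tag{10}$$

**Nesting of targets.** Let $k\ge1$ and $\zeta=\epsilon(x)+\epsilon(x')+\epsilon(x'')$. Let $t,t'$ be the thresholds defining $T=T_k(x)$ and $T'=T_{k-1}(x')$. Coordinatewise,

$$T-T'\le(t'-t+\zeta)_+,\qquad T'-T\le(t-t'+\zeta)_+ .$$

The masses of $T$ and $T'$ differ by $\alpha_k$. Summing the first inequality gives $t'-t+\zeta\ge\alpha_k/R$. The second inequality then gives

$$T_{k-1}(x')-T_k(x)\le(2\zeta-\alpha_k/R)_+ .\tag{11}$$

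The same bound holds for $x''$. For $k=0$, put $\zeta=\epsilon(x)$.

**Projection error.** Let $e_k=\mathbb E\|M_k-T_k\|_2$ and $e_{-1}=0$. Write availability as $M(y,z)\le\mathbf 1\{(y,z)\text{ is available}\}$. All sets $\mathcal F_k(x)$ then have the same constraint matrix and hence a common Hoffman constant $H$.

The target $T_k(x)$ fits $x$ and has the required mass. It can violate availability only if $x$ is not good, and then by at most $1\le(2\zeta-\alpha_k/R)_+$. For $k\ge1$, (11) shows that its violation of $M\ge\bar M_k(x)$ is at most

$$\frac12\sum_{\tilde x\in\{x',x''\}}\|M_{k-1}(\tilde x)-T_{k-1}(\tilde x)\|_\infty+(2\zeta-\alpha_k/R)_+ .$$

For $k=0$, that constraint holds. Hoffman's bound and integration of (10) give

$$e_k\le He_{k-1}+H\,\mathbb E(2\zeta-\alpha_k/R)_+\le He_{k-1}+Cn_k^{-1/2}e^{-cn_k\alpha_k^2}.$$

With $j=L-k$, we have $n_k^{-1/2}=2^{j/2}/n$ and $n_k\alpha_k^2\ge2^{j/2}/4$. Therefore

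$$e_L\le\frac Cn\sum_{j\ge0}H^j\,2^{j/2}\exp(-c\,2^{j/2})\le\frac Cn .$$

Finally, $T_L(x)=\pi(x)$, and (10) at $n_L=n^2$ gives $\mathbb E\epsilon(x)\le C/n$. By (9), the drawn move is within total variation distance $C/n$ of $\pi^\star$. Passing to $z$ and ordering uniformly preserves this bound and the optimality of the limit. Since $h/s_0^2$ is bounded on $E^B$ and $n>N/16$, both claims follow. □

### B.3 PROOF OF COROLLARY 3.2

Put $a_j=\lfloor Bp_j\rfloor$. For one-hot features, $B(B-1)h=B^2-\sum_jK_j^2$, and zero distortion means $\mathbb EK_j=Bp_j$. Balanced batches with these means exist (Anonymous, 2027, Example B.1). Thus, at zero distortion,

$$s_0^2B(B-1)\,\mathrm{Gap}=\mathbb E\sum_j(K_j-a_j)(K_j-a_j-1).\tag{12}$$

The sum is between $0$ and $3B^2$ and vanishes on balanced batches. The maximizers are exactly the distributions with these means that are balanced almost surely.

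Consequently, every pool is good at $\rho=0$. Indeed, a fitting plan has $y=z$ and uses only values in the pool. An optimal plan uses at most $\lceil BP_x(\{e_j\})\rceil$ copies of class $j$, and the pool contains that many. The budget is zero, so (10) needs no lower bound on masses or variance. The total variation constant in Appendix B.2 then depends only on $B$ and the number of classes.

**The rule.** Generate a pilot of $\lfloor N/2\rfloor$ responses. Keep the classes with pilot frequency at least $1/(16B)$. Call the other classes *light*, and merge them into one class $*$ of probability $p_*$. Run Algorithm 1 on fresh responses with the merged features, $\rho=0$, and budget $\lfloor N/2\rfloor$.

If the move requests $K_*$ of the $n_*$ light responses in the pool, sort those responses by original class. Select them by systematic sampling with equal probabilities $K_*/n_*$. Given the pilot, all inclusion probabilities depend only on merged features and agree with those of Algorithm 1. Each returned response is therefore distributed as $Y$.

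**Balance.** Empirical frequencies from $m$ draws satisfy $\mathbb E\sum_j(\hat p_j-p_j)^2\le1/m$. With probability at least $1-C_B/N$, the pilot thus leaves every light class with $p_j\le1/(8B)$. Condition on such a pilot. There are at most $16B+1$ merged classes, so the merged counts are balanced with probability at least $1-C_B/N$. On that event, it remains to show that no light class appears twice.

If $Bp_*\le1$, then $K_*\le1$. Otherwise $K_*\le2Bp_*$. In this case, with probability at least $1-C_B/N$, class $*$ has pool frequency at least $p_*/2$ and each light class has pool frequency at most $1/(4B)$. The inclusion probabilities within each light class then sum to at most one, so no light class appears twice.

The batch is thus balanced with probability at least $1-C_B/N$, and (12) gives the gap bound. If $Bp_j\ge1$, a balanced batch contains class $j$. If $Bp_j<1$, then $Bp_j-\Pr(K_j\ge1)=\mathbb E(K_j-1)_+$, which is at most $B$ times the probability of an unbalanced batch. □

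### B.4 PROOF OF PROPOSITION 3.3

Let $K$ be the number of ones in the batch, $k=\lfloor B/2\rfloor$, and $\psi(p)=B\big(p+\rho^2p(1-p)\big)$. For Bernoulli features, $W_2(\bar\Pi,P_0)^2=|\mathbb E_pK/B-p|$. Admissibility therefore gives $\mathbb E_pK\le\psi(p)$.

On $[0,1/2]$, we have $B\le\psi'\le B(1+\rho^2)$. Choose $p_0\in(0,1/2]$ with $\psi(p_0)=k$. Let $\Gamma$ be the worst-case gap, and put

$$g(p)=\mathbb E_p(k-K)_+,\qquad t_0=\min\Big\{\frac{p_0}2,\ \frac1{B(1+\rho^2)}\Big\}.$$

Every integer $K$ satisfies

$$K(B-K)\le k(B-k)-(B-2k+1)(k-K)_+,$$

with equality for $K\in\{k-1,k\}$. For $p\in[p_0-t_0,p_0]$, a batch with $K\in\{k-1,k\}$ and $\mathbb EK=\psi(p)$ is feasible. Comparing the rule with this batch gives $g(p)\le k-\psi(p)+B^2\Gamma$. Also $g(p)\ge k-\psi(p)$. Hence

$$Bt\le g(p_0-t)\le B(1+\rho^2)t+B^2\Gamma\qquad(0\le t\le t_0).\tag{13}$$

**Mean cost.** We use a stopped change of measure, as does Lee (2027). Squared Hellinger distance is at most KL divergence, and $(k-K)_+\le B$. The triangle inequality in $L^2$ and (7) give

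$$\sqrt{g(p_0-t)}\le\sqrt{g(p_0)}+Ct\sqrt N .$$

By (13), $\sqrt{Bt}\le B\sqrt\Gamma+Ct\sqrt N$. Taking $t$ to be a small multiple of $1/N$ gives $\Gamma\ge c/N$.

**Hard cap.** If $\tau\le N$, the rule is a randomized function of $N$ draws. Put

$$t=\frac{t_0}{3\sqrt N},\qquad p_1=p_0-t,\qquad\chi=\frac{t^2}{p_0(1-p_0)},\qquad p_2=\frac{p_1^2}{p_0(1+\chi)} .$$

Then $0\le p_0-p_2\le3t$. Every binary sequence $x$ of length $N$ satisfies $\Pr_{p_1}(x)^2=(1+\chi)^N\Pr_{p_0}(x)\Pr_{p_2}(x)$. The Cauchy–Schwarz inequality and (13) give

$$B^2t^2\le g(p_1)^2\le(1+\chi)^Ng(p_0)g(p_2)\le C\,\Gamma(t+\Gamma).$$

Thus $\Gamma\ge c/\sqrt N$.

**DAR.** At $\rho=0$, DAR satisfies $\mathbb E[K\mid\text{pool}]=B\big(\omega\hat p_1+(1-\omega)\hat p_2\big)$ for a fixed $\omega\in(0,1)$. Here $\hat p_1$ is the frequency of ones in the pilot. The frequency $\hat p_2$ comes from the further responses, whose number depends only on the pilot.

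At $p_0=k/B$, put $A_1=\omega(\hat p_1-p_0)$ and $A_2=(1-\omega)(\hat p_2-p_0)$. Jensen's inequality gives $g(p_0)\ge\frac B2\mathbb E|A_1+A_2|$. Since $A_2$ is centered given the pilot, $\mathbb E|A_1|\le\mathbb E|A_1+A_2|$, and hence $\mathbb E|A_2|\le2\mathbb E|A_1+A_2|$.

A frequency from $m$ draws has mean absolute error at least $cm^{-1/2}$. Both stages have mean size at most $N$, so convexity of $m^{-1/2}$ gives $\mathbb E|A_1|+\mathbb E|A_2|\ge cN^{-1/2}$. Equation (13) at $t=0$ gives $\Gamma\ge c/\sqrt N$. □
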